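\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{center}
{\bf\Large Possible limit laws for canonical $U$- and $V$-statistics
of mixing observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We determine which distributions can be weak limits of bivariate
canonical $U$- and $V$-statistics under the usual normalization $1/n$. For
absolutely regular stationary observations, with no condition on the mixing
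rate and no further condition on the kernel, they are exactly the laws of sums
of three independent terms: a weighted series of centered $\chi^2$ variables, a
normal variable, and a shifted Cauchy variable (a $1$-stable one if centering is
allowed). For square integrable kernels, the normal term is absent under the
$\rho$-mixing condition $\sum\rho(k)/k<\infty$, and this condition is sharp.
Under strong mixing, in contrast, one bounded kernel produces every probability
law on the line, however fast the prescribed positive mixing rate. For statistics
of order $m$ of absolutely regular observations, we assume that single
observations are asymptotically negligible and show that a limit with a finite
moment of order $2-2/m$ is a Gaussian polynomial. This order of the moment
cannot be lowered.

\indent{\bf keywords}: canonical $U$- and $V$-statistics, absolute regularity,
strong mixing, stable law, Wiener chaos, exchangeable array.
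\end{abstract}

\section{Introduction. Preliminary remarks}

Let $\{X_i;\,i\in\mathbb Z\}$ be a strictly stationary sequence with values in a
standard Borel space $\mathfrak X$, and let $F$ be the distribution of $X_0$. A
{\it kernel\/} of order $m$ is a measurable function
$f:\mathfrak X^m\to\mathbb R$. Put
\begin{equation}\label{UV}
U_n:=n^{-m/2}\sum_{\substack{1\le i_1,\dots,i_m\le n\\ \text{pairwise distinct}}}
f(X_{i_1},\dots,X_{i_m}),
\end{equation}
and define $V_n$ in the same way with summation over all
$1\le i_1,\dots,i_m\le n$. Symmetrization of $f$ changes neither statistic, so
bivariate kernels will be assumed symmetric.

\begin{definition}
A kernel is {\it canonical\/} if, as a function of any one argument, it is
$F$-integrable with integral zero for $F^{m-1}$-almost all values of the other
arguments.
\end{definition}

Square integrability is not a part of this definition. The following condition
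is taken from Borisov and Volodko~\cite{BV}.

{\bf (AC)} {\sl The law of $(X_{i_1},\dots,X_{i_m})$ has a density with respect
to $F^m$ whenever $i_1,\dots,i_m$ are distinct.}

Let $m=2$ and let the observations be independent. If $f\in L_2(F^2)$ is
canonical then
\begin{equation}\label{classic}
U_n\tod\sum_{k\ge1}\lambda_k(\zeta_k^2-1).
\end{equation}
Here and below $\zeta_0,\zeta_1,\dots$ are independent standard normal
variables. In (\ref{classic}), the $\lambda_k$ are the eigenvalues of the
integral operator $A_f$ with kernel $f$ (see~\cite{RV} for all orders). Gin\'e
and Zhang~\cite{GZ} proved that $\{U_n\}$ is tight only for such kernels. For
independent observations, therefore, (\ref{classic}) is the complete list of
limit laws.

For dependent observations, there are many sufficient conditions for convergence
to a polynomial in Gaussian variables; see \cite{Eag,BB,BV,Leu,DG} and the
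references there. They combine quantitative assumptions on the dependence with
assumptions on moments, smoothness or series expansions of the kernel. In
particular, Theorem~1 of~\cite{BV} covers $\varphi$- and $\alpha$-mixing
sequences with suitable rates. It requires (AC) and absolute summability of the
coefficients of $f$ in an orthonormal product basis with bounded moments. The
same paper contains two $1$-dependent examples in which the expected answer
fails. In the first one, the limit is shifted by a constant. In the second one,
$f(X_0,X_1)$ has infinite mean and $U_n$ escapes to infinity.

These examples suggest the question studied here: {\it if the sequence is mixing
and the canonical statistic converges at all, what can its limit be?} For sums,
the corresponding question has a classical answer. By Ibragimov's theorem
\cite[Theorem~18.1.1]{IL}, the limits of normalized sums under strong mixing are
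stable, as in the independent case, while ergodicity alone allows every
law~\cite{TW}. We know of no such description for $U$-statistics. The closest
negative results~\cite{ABDGHW,DGV} concern the ergodic theorem, that is, the
normalization $n^{-2}$.

It turns out that the two types of mixing treated in parallel in~\cite{BV} lead
to opposite answers. Absolute regularity, and hence $\varphi$-mixing, allows only
a short explicit list of limits. Strong mixing allows all laws.

\section{The main results for mixing observations}

Denote by $\mathfrak M_j^k$ the $\sigma$-field generated by $X_i$, $j\le i\le k$.

\begin{definition}
Let $\beta(k)$ be the total variation distance (the supremum over events) between
the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their
laws. The sequence is {\it absolutely regular\/} if $\beta(k)\to0$.
\end{definition}

\begin{definition}
For $\sigma$-fields $\cal A$ and $\cal B$, let $\rho({\cal A},{\cal B})$ be the
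supremum of the correlations between elements of $L_2({\cal A})$ and
$L_2({\cal B})$. Put
$\rho(k):=\rho(\mathfrak M_{-\infty}^0,\mathfrak M_k^\infty)$.
\end{definition}

These coefficients are related to the usual coefficients of strong and uniformly
strong mixing by the inequalities (see~\cite{Br05})
\begin{equation}\label{coef}
2\alpha(k)\le\beta(k)\le\varphi(k),\qquad
4\alpha(k)\le\rho(k)\le2\varphi^{1/2}(k).
\end{equation}
We will also use Ibragimov's condition
\begin{equation}\label{ibr}
\sum_{k\ge1}\rho(k)/k<\infty .
\end{equation}
Let $L_2^0(F)$ be the space of centered functions in $L_2(F)$. Under (\ref{ibr}),
the formula
$$
\langle\Gamma u,u\rangle:=\lim_{n\to\infty}\frac1n\,
\E\Big(\sum_{i=1}^nu(X_i)\Big)^2
$$
defines a bounded nonnegative operator $\Gamma$ on $L_2^0(F)$ (see Section~3).

Consider the random variables
\begin{equation}\label{list}
S+\sigma\zeta_0+\sum_{k\ge1}\lambda_k(\zeta_k^2-1),\qquad
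\sigma\ge0,\quad\sum_k\lambda_k^2<\infty,
\end{equation}
where $S$ is independent of $\{\zeta_k\}$ and is either constant or stable with
index~$1$. We say that $S$ is {\it of Cauchy type\/} if $S\eqd a+b\varkappa$,
where $\varkappa$ is standard Cauchy, $a\in\mathbb R$, and $b\ge0$. The law of
(\ref{list}) is infinitely divisible. It determines $\sigma^2$, which is the
variance of its Gaussian component.

\begin{theorem}\label{T1}
Let $\{X_i\}$ be absolutely regular and let $f$ be a canonical bivariate kernel.
Suppose that $U_n-c_n\tod\xi$ for some constants $c_n$. Then:
\begin{enumerate}
\item The law of $\xi$ is of the form $(\ref{list})$. If $c_n\equiv0$ then $S$ is
of Cauchy type.
\item If, moreover, $f\in L_2(F^2)$ and $(\ref{ibr})$ holds, then $\sigma=0$ and
the $\lambda_k$ are the eigenvalues of $\Gamma^{1/2}A_f\Gamma^{1/2}$.
\end{enumerate}
The same is true for $V_n$.
\end{theorem}

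\begin{theorem}\label{T2}
Every law of the form $(\ref{list})$ is the weak limit of $U_n-c_n$ for some
canonical kernel $f\in L_2(F^2)$, some absolutely regular sequence satisfying
{\rm(AC)}, and some constants $c_n$, which are zero if $S$ is of Cauchy type. In
addition:
\begin{enumerate}
\item If $\sigma=0$ then the sequence can be chosen $1$-dependent.
\item If $\sigma>0$ and $a_k\ge k^{-1/2}$ is a nonincreasing sequence with
$\sum_k a_k/k=\infty$, then the sequence can be chosen so that $\rho(k)=O(a_k)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
By (\ref{coef}), the condition $\sum\varphi^{1/2}(k)<\infty$ used
in~\cite{Eag,BV} implies both absolute regularity and (\ref{ibr}). Under this
condition, with or without (AC), the limits of $U_n$ for square integrable
canonical kernels are thus exactly the laws of
$$
a+b\varkappa+\sum_k\lambda_k(\zeta_k^2-1).
$$
Besides the shift found in~\cite{BV}, only an independent Cauchy term can appear.
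\end{remark}

\begin{remark}\rm
Theorem~\ref{T1} fails for noncanonical kernels. Let $Z_i$ be independent
Bernoulli variables, $X_i=(Z_{i-1},Z_i)$, and
$f(X_i,X_j)=(Z_i-Z_{i-1})+(Z_j-Z_{j-1})$. Then $U_n=2(1-1/n)(Z_n-Z_0)$ has a
three-point limit.
\end{remark}

No rate of strong mixing, or even of $\rho$-mixing, can replace absolute
regularity in Theorem~\ref{T1}.

\begin{theorem}\label{T3}
There is a symmetric kernel $f:[0,1]^2\to[-1,1]$, canonical for the uniform
distribution, with the following property. For every probability law $\mu$ on
$\mathbb R$ and all positive numbers $\varepsilon_1,\varepsilon_2,\dots$, there
is a stationary sequence $\{X_i\}$ with uniform marginals such that
\begin{enumerate}
\item $\alpha(k)\le\rho(k)\le\varepsilon_k$ for all $k\ge1$;
\item each vector $(X_1,\dots,X_n)$ has a bounded density, so that {\rm(AC)}
holds;
\item the laws of $U_n$ and $V_n$ converge weakly to $\mu$.
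\end{enumerate}
Moreover, $\iint f(x,y)e(x)e(y)\,dx\,dy=0$ for every Walsh function $e$.
\end{theorem}

\begin{remark}\rm
At the end of Section~2 of~\cite{BV}, it is left open whether summability of the
coefficients of $f$ with pairwise distinct subscripts really matters. Under
$\alpha$-mixing it does, already for $m=2$. Take the Walsh basis and
$\varepsilon_k=e^{-k}$ in Theorem~\ref{T3}. The diagonal coefficients vanish, and
all hypotheses of \cite[Theorem~1]{BV} hold except summability off the diagonal.
Yet the limit may be, say, a two-point law.
\end{remark}

We now turn to an arbitrary order. Write $[n]:=\{1,\dots,n\}$. For a finite set
$A\subset\mathbb Z$, let $T(A)$ be the sum in (\ref{UV}), without the normalizing
factor, with the subscripts running over $A$ instead of $[n]$. When $V_n$ is
considered, coinciding subscripts are included. The next condition says that the
loss of a bounded number of observations is asymptotically negligible.

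{\bf (AN)} {\sl For all $k\ge1$ and $\varepsilon>0$,}
$$
\max_{A\subset[n],\ |A|\le k}
\PP\big(|T([n])-T([n]\setminus A)|>\varepsilon n^{m/2}\big)\to0 .
$$

Under the assumptions of Theorem~\ref{T1}, this holds automatically
(Lemma~\ref{L1} below). By a {\it Gaussian polynomial of degree at most\/} $m$ we
mean an $L_2$-limit of polynomials of degree at most $m$ in
$\zeta_1,\zeta_2,\dots$. Such a variable has all moments.

\begin{theorem}\label{T4}
Let $\{X_i\}$ be absolutely regular and let $f$ be a kernel of order $m\ge2$ for
which {\rm(AN)} holds. If $U_n-c_n\tod\xi$ and $\E|\xi|^{2-2/m}<\infty$, then
$\xi$ is distributed as a Gaussian polynomial of degree at most $m$. The same is
true for $V_n$.
\end{theorem}

The order of the moment cannot be lowered, and (AN) cannot be omitted.

\begin{proposition}\label{P1}
In both of the following examples, $f=0$ almost everywhere with respect to
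$F^m$; in particular, $f$ is canonical.
\begin{enumerate}
\item For each $m\ge2$, there are a $1$-dependent sequence and a kernel
satisfying {\rm(AN)} such that $U_n\tod\xi$ and, for $q>0$, the moment $\E|\xi|^q$
is finite if and only if $q<2-2/m$.
\item For $m=4$ and each law $\mu$, there are a $2$-dependent sequence and a
kernel such that the law of $U_n$ converges weakly to $\mu$.
\end{enumerate}
\end{proposition}

\begin{remark}\rm
Several ideas in the proofs come from earlier work. We pass to independent
blocks, as in Ibragimov's theorem, and obtain an exchangeable array in the limit.
Its square integrability follows by the randomization argument of Gin\'e and
Zhang~\cite{GZ}. The limit theory for square integrable arrays, including the
appearance of a normal term next to a $\chi^2$ series, goes back to Janson and
Nowicki~\cite{JN}; see~\cite{LM} for a recent development. The spectral densities
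in Theorem~\ref{T2} are in the spirit of Bradley's examples~\cite{Br87} on the
sharpness of (\ref{ibr}) for sums. Kernels that recognize the lag $j-i$ from the
pair $(X_i,X_j)$ were used in~\cite{ABDGHW,DGV} for orbits of a deterministic
map. In Theorem~\ref{T3}, such recognition is combined with arbitrarily fast
mixing, and the pair also carries a hidden function of the whole time interval
between $i$ and $j$.
\end{remark}

Our theorems describe the limits and do not give a criterion for convergence. For
$m\ge3$, we do not classify the limits with $\E|\xi|^{2-2/m}=\infty$.

\section{Proof of Theorems 1--4 and Proposition 1}

We begin with four known results. The letter $C$ denotes positive constants whose
values may change.

\begin{known}[Aldous, Hoover; see {\cite[Theorem~7.22, Lemma~7.35]{Kal}}]\label{A}
Let $\{D_J\}$ be real random variables indexed by the sets $J\subset\mathbb N$
with $1\le|J|\le m$. Suppose that their joint law is invariant under permutations
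of $\mathbb N$ and that $\{D_J;\,J\subset A\}$ and $\{D_J;\,J\subset B\}$ are
independent for disjoint $A$ and $B$. Then the array has the same law as
\begin{equation}\label{AH}
D_J=h_{|J|}(\eta_B;\ \emptyset\ne B\subset J),
\end{equation}
where the $\eta_B$ are independent and uniform on $[0,1]$, and the measurable
functions $h_r$ are invariant under relabeling of the points of $J$.
\end{known}

\begin{known}[Ibragimov \cite{Ibr}]\label{B}
Let $(\ref{ibr})$ hold and let $u\in L_2^0(F)$. Then the variance of
$n^{-1/2}\sum_{i=1}^nu(X_i)$ has a finite limit, and these sums converge in law
to the centered, possibly degenerate, normal distribution with that variance.
\end{known}

\begin{known}[Cs\'aki, Fischer; see {\cite[Theorem~5.1]{Br05}}]\label{C}
If the $\sigma$-fields ${\cal A}_l\vee{\cal B}_l$, $l\ge1$, are independent then
$\rho(\bigvee_l{\cal A}_l,\bigvee_l{\cal B}_l)=\sup_l\rho({\cal A}_l,{\cal B}_l)$.
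\end{known}

\begin{known}[see {\cite[Chapter~IV]{IR}}]\label{D}
Let $\{Y_i\}$ be a real centered stationary Gaussian sequence with
$\E Y_0Y_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}e^{u(\theta)}d\theta$, where
$u$ is integrable and has Fourier coefficients $\hat u(k)$. Its coefficient
$\rho(k)$ is the supremum of the correlations between finite linear combinations
of $(Y_i)_{i\le0}$ and of $(Y_i)_{i\ge k}$. If
$I:=\frac12\sum_{k\ge1}k|\hat u(k)|^2<\infty$ then the sequence is absolutely
regular, and the mutual information between $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge1}$
equals $I$.
\end{known}

The last identity is a form of the strong Szeg\H o theorem. Theorem~\ref{B} and
the uniform boundedness principle show that, under (\ref{ibr}),
\begin{equation}\label{var}
\E\Big(\sum_{i=1}^nu(X_i)\Big)^2\le Cn\|u\|^2
\quad\text{for all } n\ge1 \text{ and } u\in L_2^0(F).
\end{equation}
In particular, $\Gamma$ is well defined and bounded.

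\begin{lemma}\label{L1}
If $\{X_i\}$ is absolutely regular and $f$ is a canonical bivariate kernel then
{\rm(AN)} holds for both $U_n$ and $V_n$.
\end{lemma}

\begin{proof}
For every $l$, the event $\{n^{-1}\sum_{j=1}^nf(X_0,X_j)\to0\}$ is determined by
$X_0$ and $(X_j)_{j\ge l}$. If these were independent, the event would have
probability $1$ by the ergodic theorem and Fubini's theorem. Its probability is
therefore at least $1-\beta(l)$ for every $l$, and so equals $1$. The same
applies to negative times. Hence the variables
$$
M_{n,i}:=|f(X_i,X_i)|+\max_{l\le n}\Big|\sum_{j=1}^lf(X_i,X_{i+j})\Big|
+\max_{l\le n}\Big|\sum_{j=1}^lf(X_i,X_{i-j})\Big|
$$
satisfy $M_{n,i}/n\to0$ almost surely. Their law does not depend on $i$. For
$U$-statistics,
$$
T([n])-T([n]\setminus A)=2\sum_{i\in A}\,\sum_{j\in[n]\setminus\{i\}}f(X_i,X_j)
-\sum_{i,j\in A,\ i\ne j}f(X_i,X_j),
$$
and for $V$-statistics one adds $\sum_{i\in A}f(X_i,X_i)$. In both cases the
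absolute value is at most $(2+2|A|)\sum_{i\in A}M_{n,i}$.
\end{proof}

\begin{lemma}\label{L2}
Let $\{X_i\}$ be absolutely regular, let {\rm(AN)} hold, and let
$n^{-m/2}T([n])-c_n\tod\xi$. Then there are an array of the form $(\ref{AH})$ and
constants $\gamma_N$ such that, for every set $A\subset\mathbb N$ with $N$
elements,
\begin{equation}\label{self}
T^*(A):=\sum_{J\subset A}D_J\eqd N^{m/2}\xi+\gamma_N .
\end{equation}
If $c_n\equiv0$ then $\gamma_N\equiv0$.
\end{lemma}

\begin{proof}
Fix $N$ and $k$. Divide $[N(n+k)]$ into $N$ intervals of length $n+k$ and delete
the last $k$ points of each. This leaves intervals $I_1,\dots,I_N$ of length $n$.
By (AN), as $n\to\infty$,
$$
n^{-m/2}\Big(T(I_1\cup\dots\cup I_N)-\big(N(n+k)\big)^{m/2}c_{N(n+k)}\Big)
\tod N^{m/2}\xi .
$$
This remains true for $k=k_n\to\infty$ sufficiently slowly. The joint law of the
$N$ blocks $(X_i)_{i\in I_s}$ is then within $(N-1)\beta(k_n)\to0$ of the product
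of their laws in total variation.

Take independent copies $X^{(1)},X^{(2)},\dots$ of the whole sequence. For a
finite $A\subset\mathbb N$, let $T_n^*(A)$ be $n^{-m/2}$ times the sum $T$
computed from the sample $\{X_i^{(s)};\,s\in A,\,i\in[n]\}$. We have shown that
\begin{equation}\label{blocks}
T_n^*(A)-b_{n,|A|}\tod|A|^{m/2}\xi
\end{equation}
for some constants $b_{n,N}$, which vanish if $c_n\equiv0$. Let $D_{n,J}$ be the
normalized sum of the terms that use precisely the copies with numbers in $J$.
Then $D_{n,J}=0$ for $|J|>m$, and
$$
T_n^*(A)=\sum_{J\subset A}D_{n,J},\qquad
D_{n,J}=\sum_{A\subset J}(-1)^{|J\setminus A|}T_n^*(A).
$$
So $D_{n,J}-b'_{n,|J|}$ is tight, where $b'_{n,|J|}$ is the same alternating sum
of the $b_{n,|A|}$. Along a subsequence, these centered arrays converge in law to
an array $\{D_J\}$. The hypotheses of Theorem~\ref{A} hold for each $n$ and pass
to the limit. Finally, $\sum_{J\subset A,\,|J|\le m}(D_{n,J}-b'_{n,|J|})$ differs
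from the left-hand side of (\ref{blocks}) by a constant depending only on $n$ and
$|A|$. Both variables converge in law along the subsequence, so these constants
converge too. This gives (\ref{self}).
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{T1}}]
By Lemmas~\ref{L1} and~\ref{L2}, we have variables $D_i=h_1(\eta_i)$ and
$D_{ij}=h_2(\eta_i,\eta_j,\eta_{ij})$ satisfying (\ref{self}) with $m=2$. For
disjoint sets $A$ and $B$,
\begin{equation}\label{rect}
\sum_{i\in A,\ j\in B}D_{ij}=T^*(A\cup B)-T^*(A)-T^*(B).
\end{equation}

{\it Step 1: square integrability.} Let $\{\bar D_J\}$ be the difference of two
independent copies of the array. It satisfies (\ref{self}) with $\gamma_N=0$ and
with $\xi$ replaced by its symmetrization. For signs $\epsilon_i=\pm1$, the sum
$$
Y_N:=\frac1N\sum_{i\le N<j\le2N}\epsilon_i\epsilon_j\bar D_{ij}
$$
is a combination of four sums of the type (\ref{rect}) with $A,B\subset[2N]$,
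taken with coefficients $\pm1/N$. Hence $Y_N$ is tight uniformly in $N$ and in
the signs. Now let the signs be independent, symmetric, and independent of the
array. Given the array, the second moment of $Y_N$ is
$\Sigma_N:=N^{-2}\sum_{i\le N<j\le2N}\bar D_{ij}^2$, and the fourth moment is at
most $9\Sigma_N^2$. By the Paley--Zygmund inequality, $Y_N^2\ge\Sigma_N/2$ with
conditional probability at least $1/36$. Thus $\Sigma_N$ is tight.

Choose $R_0$ with $\PP(\Sigma_N\le R_0)\ge1/2$ for all $N$. Entries with disjoint
pairs of subscripts are independent, so for each $R$
$$
N^{-2}\sum_{i\le N<j\le2N}\min(\bar D_{ij}^2,R)\to\E\min(\bar D_{12}^2,R)
\quad\text{in }L_2 .
$$
The limit is therefore at most $R_0$. It follows that $\E\bar D_{12}^2<\infty$,
and hence $\E D_{12}^2<\infty$.

{\it Step 2: degeneracy.} Put $d:=\E D_{12}$ and
$g(\eta_1):=\E(D_{12}\mid\eta_1)-d$. The variables
$D_{ij}-d-g(\eta_i)-g(\eta_j)$, $i<j$, are orthogonal. Hence
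$$
\frac1N\sum_{i\le N<j\le2N}D_{ij}=Nd+\sum_{i\le2N}g(\eta_i)+O_P(1).
$$
By (\ref{self}) and (\ref{rect}), the left-hand side equals
$(\gamma_{2N}-2\gamma_N)/N+O_P(1)$. The central limit theorem forces $g=0$. If
$\gamma_N\equiv0$ then also $d=0$. Otherwise we subtract $d$ from all $D_{ij}$
and change $\gamma_N$ accordingly.

We can now write $D_{ij}=2h(\eta_i,\eta_j)+r_{ij}$, where $h$ is a symmetric
canonical square integrable kernel and $\E(r_{ij}\mid\eta_i,\eta_j)=0$. For every
$N$, relation (\ref{self}) says that $\xi\eqd S_N+Q_N+R_N$, where
$$
S_N:=\frac1N\Big(\sum_{i\le N}D_i-\gamma_N\Big),\quad
Q_N:=\frac2N\sum_{i<j\le N}h(\eta_i,\eta_j),\quad
R_N:=\frac1N\sum_{i<j\le N}r_{ij}.
$$
By (\ref{classic}), $Q_N\tod\sum_k\lambda_k(\zeta_k^2-1)$, where the $\lambda_k$
are the eigenvalues of $h$. Given ${\cal G}:=\sigma(\eta_1,\eta_2,\dots)$, the
$r_{ij}$ are independent and centered. By the law of large numbers for
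$U$-statistics, the conditional variance of $R_N$ tends to
$\sigma^2:=\E r_{12}^2/2$. The conditional Lindeberg sum has expectation at most
$\E r_{12}^2\ind\{|r_{12}|>\varepsilon N\}\to0$. Therefore
\begin{equation}\label{normal}
\E(e^{itR_N}\mid{\cal G})\to e^{-\sigma^2t^2/2}\quad\text{in probability}.
\end{equation}
In particular, $Q_N$ and $R_N$ are tight, and hence so is $S_N$.

{\it Step 3: asymptotic independence of $S_N$ and $Q_N$.} Let $u(\eta_1)$ be
centered and square integrable, and put
$$
A_N:=\sqrt N\big(e^{itD_1/N}-e^{itD_2/N}\big),\qquad
B_N:=\sqrt N\big(e^{iu(\eta_1)/\sqrt N}-e^{iu(\eta_2)/\sqrt N}\big).
$$
Let $\phi$ be the characteristic function of $D_1$. Since $S_N$ is tight, there
is $t_0>0$ such that $|\phi(t/N)|^{2N}\ge1/2$ for all $N$ and $|t|\le t_0$. For
such $t$,
$$
\E|A_N|^2=2N\big(1-|\phi(t/N)|^2\big)\le2\log2 .
$$
The inequality $|e^{ikx}-e^{iky}|\le k|e^{ix}-e^{iy}|$ shows that $A_N$ is
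bounded in $L_2$ for every fixed $t$. Since $A_N\to0$ pointwise, $A_N\to0$ weakly
in $L_2$. On the other hand, $B_N$ converges in the norm of $L_2$. Consequently,
$$
\E e^{itD_1/N+iu(\eta_1)/\sqrt N}-\E e^{itD_1/N}\,\E e^{iu(\eta_1)/\sqrt N}
=\frac{\E A_NB_N}{2N}=o(1/N).
$$
Raise the two terms on the left to the power $N$. We see that $S_N$ is
asymptotically independent of every finite family of sums
$N^{-1/2}\sum_{i\le N}u_k(\eta_i)$, where the $u_k$ are normalized eigenfunctions
of $h$ with $\lambda_k\neq0$. As $L\to\infty$, the variables
$$
\sum_{k\le L}\lambda_k\Big\{\Big(N^{-1/2}\sum_{i\le N}u_k(\eta_i)\Big)^2
-N^{-1}\sum_{i\le N}u_k^2(\eta_i)\Big\}
$$
approximate $Q_N$ in $L_2$ uniformly in $N$. The last average tends to $1$, so
$S_N$ and $Q_N$ are asymptotically independent.

{\it Step 4: the stable term.} Both $S_N$ and $Q_N$ are $\cal G$-measurable. By
(\ref{normal}) and Step~3,
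$$
\E e^{it\xi}=\Psi(t)\,\E e^{itS_N}+o(1),
$$
where $\Psi$ is the characteristic function of
$\sigma\zeta_0+\sum_k\lambda_k(\zeta_k^2-1)$, the weak limit of $Q_N+R_N$. Since
$|\Psi(t)|=e^{-\sigma^2t^2/2}\prod_k(1+4\lambda_k^2t^2)^{-1/4}>0$, the whole
sequence $S_N$ converges in law to some $S$, and $\xi$ has the law of
(\ref{list}). Up to an additive constant, $S_{kN}$ is the average of $k$
independent copies of $S_N$. Hence the average of $k$ independent copies of $S$
has the law of $S$ up to a shift, and $S$ is constant or $1$-stable. If
$\gamma_N\equiv0$, there is no shift. Then $S$ is constant or strictly
$1$-stable, that is, of Cauchy type. The first assertion is proved.

{\it Step 5: the second assertion.} Let $g\in L_2(F^2)$ be canonical. Apply
(\ref{var}) to $X^{(1)}$ conditionally on $X^{(2)}$, and then to $X^{(2)}$. This
gives
\begin{equation}\label{cross}
\E\Big(\frac1n\sum_{s,t\le n}g(X_s^{(1)},X_t^{(2)})\Big)^2\le C\|g\|^2 .
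\end{equation}
In Lemma~\ref{L2} we have
$D_{n,\{i,j\}}=\frac2n\sum_{s,t\le n}f(X_s^{(i)},X_t^{(j)})$. The two arguments
of $f$ are independent here, so we may use the spectral expansion
$f=\sum_l\nu_le_l\otimes e_l$ in $L_2(F^2)$. Apply Theorem~\ref{B} and the
Cram\'er--Wold device to its partial sums, and (\ref{cross}) to the remainders.
It follows that the array $\{D_{n,\{i,j\}}\}$ converges in law to
$\{2\sum_l\nu_l\tau_l^{(i)}\tau_l^{(j)}\}$. Here the $\tau^{(i)}$ are independent
centered Gaussian sequences with covariances $\langle\Gamma e_k,e_l\rangle$.

Realize $\tau_l^{(i)}$ as the value of an isonormal process at
$\Gamma^{1/2}e_l$, and diagonalize the Hilbert--Schmidt operator
$\Gamma^{1/2}A_f\Gamma^{1/2}$. If $\lambda'_k$ are its eigenvalues, the limit
array becomes $\{2\sum_k\lambda'_k\zeta_k^{(i)}\zeta_k^{(j)}\}$. This array is
centered, so it has the law of the centered array $\{D_{ij}\}$ of Step~2. By
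(\ref{classic}), $Q_N+R_N\tod\sum_k\lambda'_k(\zeta_k^2-1)$, which identifies
$\Psi$. Theorem~\ref{T1} is proved.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{T2}}]
It suffices to obtain the three terms of (\ref{list}) separately. Indeed, we can
then take three independent sequences as coordinates and add the kernels. This
preserves (AC), absolute regularity and $1$-dependence, and Theorem~\ref{C}
controls $\rho(k)$. Below, a kernel given by a series is set equal to zero where
the series diverges.

{\it The $\chi^2$ series.} Take independent observations distributed as
$(\zeta_k)_{k\ge1}$, put $f(x,y)=\sum_k\lambda_kx_ky_k$, and use
(\ref{classic}).

{\it The stable term.} Write $S\eqd a+bS_0$, where $S_0$ is nondegenerate
$1$-stable and is standard Cauchy if $S$ is of Cauchy type. Let $S_i$ be
independent copies of $S_0$, and put $Z_i:=\lfloor S_i\rfloor$ and
$X_i:=(Z_{i-1},Z_i)$. This sequence is $1$-dependent. It satisfies (AC) because
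its state space is countable. The tail behavior of stable densities gives
$p_z:=\PP(Z_0=z)=O(z^{-2})$. So, for every constant $c$, the function
$h(z,z'):=-\frac12(bz+c)\ind\{z=z'\}$ is square integrable. The kernel
$$
f\big((z_0,z_1),(z_0',z_1')\big):=h(z_1,z_1')-h(z_0,z_1')-h(z_1,z_0')+h(z_0,z_0')
$$
is symmetric, canonical and square integrable. By telescoping,
$$
nV_n=h(Z_n,Z_n)-2h(Z_0,Z_n)+h(Z_0,Z_0)=O_P(1).
$$
Subtracting the diagonal terms and using the law of large numbers, we obtain
\begin{align*}
U_n&=\frac1n\sum_{i\le n}(bZ_i+c)+\frac2n\sum_{i\le n}h(Z_{i-1},Z_i)+o_P(1)\\
&=\frac bn\sum_{i\le n}S_i+b\Big(\E(Z_0-S_0)-\sum_zzp_z^2\Big)
+c\Big(1-\sum_zp_z^2\Big)+o_P(1).
\end{align*}
Choose $c$ so that the two constant terms add up to $a$. The average of
$S_1,\dots,S_n$ has the law of $S_0$ up to a shift, which is zero in the Cauchy
case. This gives the required limit.

{\it The normal term.} Let $a_k$ be as in the second assertion, and put
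$\delta_j:=\min(a_{4^j},1/j)$. This sequence is nonincreasing and square
summable, and $\sum_j\delta_j=\infty$. Indeed, otherwise monotonicity would give
$j\delta_j\to0$. Then $\delta_j=a_{4^j}$ for large $j$, contrary to
$\sum_ka_k/k=\infty$. Put $x_0:=1$ and $x_j:=x_{j-1}+\delta_j$.

For $x\ge1$, define a vector $g(x)=(g_l(x))_{l\ge1}$ with positive coordinates by
$$
g_l^2(x):=(l+x)^{-2}+x^{-1}e^{-l/x}.
$$
Then $\|g(x)\|_{\ell_2}^2\le2$ and, as $x\to\infty$,
\begin{equation}\label{spread}
\|g(x)\|_{\ell_2}\to1,\qquad\|g(x)\|_{\ell_\infty}\to0 .
\end{equation}
The weights $w_l:=x^{-1}e^{-l/x}/g_l^2(x)$ satisfy
$w_l^2\le w_l\le x(1+l/x)^2e^{-l/x}$, and
$$
\big|(\log g_l^2)'(x)\big|\le\frac2{l+x}+w_l\,\frac{1+l/x}{x}.
$$
The sum over $l$ of the squares of these bounds is at most
$C+2x^{-1}\sum_l(1+l/x)^4e^{-l/x}\le C$. Hence
$\sum_l(\log g_l(x)-\log g_l(x'))^2\le C(x-x')^2$. In particular, $g$ is a
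Lipschitz map into $\ell_2$, and
\begin{equation}\label{blj}
\sum_lb_{lj}^2\le C\delta_j^2,\quad\text{where}\quad
b_{lj}:=\log g_l(x_j)-\log g_l(x_{j-1}).
\end{equation}

Let $K_n(\theta):=\sum_{|k|<n}(1-|k|/n)e^{ik\theta}$ be the Fej\'er kernel, and
put
$$
\Phi_j:=2^{-j}K_{2^j},\qquad u_l:=\log g_l(1)+\sum_{j\ge1}b_{lj}\Phi_j,\qquad
s_l:=e^{u_l}.
$$
For $0<|\theta|\le\pi$, we have $0\le1-\Phi_j(\theta)\le(2^j\theta)^2$ and
$0\le\Phi_j(\theta)\le\pi^2(2^j\theta)^{-2}$. Define $J=J(\theta)$ by
$2^{-J-1}<|\theta|/\pi\le2^{-J}$. Then
$$
\sup_l|u_l(\theta)-\log g_l(x_J)|\le C\sum_j\delta_j4^{-|j-J|},
$$
which is bounded and tends to zero as $J\to\infty$. So the vector
$s(\theta):=(s_l(\theta))_l$ is bounded in $\ell_2$, and
$\|s(\theta)-g(x_{J(\theta)})\|_{\ell_2}\to0$ as $\theta\to0$.

For every $l$, take two sequences $(Y_{i,l})_i$ and $(Y'_{i,l})_i$ as in
Theorem~\ref{D} with $u=u_l$, all these sequences being independent. Put
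$X_i:=(Y_{i,l},Y'_{i,l})_{l\ge1}$ and
$$
f\big((y,y'),(z,z')\big):=\frac\sigma2\sum_l(y_lz_l-y'_lz'_l).
$$
The variances of the sums $n^{-1/2}\sum_{i\le n}Y_{i,l}$ form the vector
$$
v(n):=\frac1{2\pi}\int_{-\pi}^{\pi}K_n(\theta)s(\theta)\,d\theta\in\ell_2 .
$$
Both under $F^2$ and under the law of any pair $(X_i,X_j)$, including $i=j$, the
differences $y_lz_l-y_l'z_l'$ are independent and centered, with variances at
most $4v_l^2(1)$. So the series converges almost surely and in $L_2$ under each
of these laws. The kernel is odd in each argument and hence canonical.

The mass that the probability measure $K_n(\theta)d\theta/2\pi$ gives to the set
$\{|J(\theta)-\log_2n|>R\}$ tends to zero as $R\to\infty$, uniformly in $n$.
Since $g$ is Lipschitz and $\delta_j\to0$, we conclude that
$\|v(n)-g(x_{\lfloor\log_2n\rfloor})\|_{\ell_2}\to0$. By (\ref{spread}),
$$
\E e^{itV_n}=\prod_l\big(1+\sigma^2t^2v_l^2(n)\big)^{-1/2}\to e^{-\sigma^2t^2/2}.
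$$

Next, we check absolute regularity and (AC). Since
$0\le\hat\Phi_j(k)\le2^{-j}\ind\{|k|<2^j\}$, we have
$\sum_{k\ge1}k\hat\Phi_i(k)\hat\Phi_j(k)\le2^{-|i-j|}$. So the informations $I_l$
of Theorem~\ref{D} satisfy $I_l\le\frac32\sum_jb_{lj}^2$, and $\sum_lI_l<\infty$
by (\ref{blj}). Information is additive over independent coordinates. Thus the
past and the future of $\{X_i\}$ have finite mutual information, which implies
(AC). Let $\beta_l(k)$ be the coefficients of $(Y_{i,l})_i$. By Pinsker's
inequality, for every $L$,
$$
\beta(k)\le2\sum_{l\le L}\beta_l(k)+\Big(\sum_{l>L}I_l\Big)^{1/2}.
$$
Hence $\beta(k)\to0$. The ergodic theorem now gives
$V_n-U_n\to\E f(X_0,X_0)=0$, and so $U_n\tod\sigma\zeta_0$.

It remains to estimate $\rho(k)$. By Theorem~\ref{C}, it is enough to do this for
one coordinate, uniformly in $l$. By Theorem~\ref{D}, we must bound the integrals
$$
\frac1{2\pi}\int_{-\pi}^{\pi}P(e^{i\theta})Q(e^{i\theta})e^{ik\theta}
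s_l(\theta)\,d\theta
$$
for polynomials $P$ and $Q$ of norm $1$ in $L_2(s_l\,d\theta/2\pi)$. Let a tilde
denote the conjugate function. The function $H:=e^{u_l+i\tilde u_l}$ is the
boundary value of a bounded analytic function in the disk, and
$s_l=He^{-i\tilde u_l}$. For every trigonometric polynomial $G$ of degree less
than $k$, the integral of $PQHGe^{ik\theta}$ vanishes. Since $|H|=s_l$, our
integrals are at most $\inf_G\|e^{-i\tilde u_l}-G\|_\infty$ in absolute value.

Now $\tilde\Phi_j(\theta)=2^{1-j}\sum_{r=1}^{2^j}(1-r2^{-j})\sin r\theta$.
Differentiation and summation by parts give
$$
|\tilde\Phi_j'|\le2^j,\qquad
|\tilde\Phi_j(\theta)|\le\min\big(2^j|\theta|,\ 2\pi/(2^j|\theta|)\big).
$$
In particular, $\sum_j|\tilde\Phi_j|\le C$. Put $j_0:=\lfloor\log_4k\rfloor$. The
part of $\tilde u_l=\sum_jb_{lj}\tilde\Phi_j$ with $j>j_0$ is bounded by
$C\delta_{j_0+1}\le Ca_k$. The remaining part $y$ has Lipschitz constant at most
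$C2^{j_0}\le C\sqrt k$. By Jackson's theorem, $e^{-iy}$ is within $Ck^{-1/2}$ of
a trigonometric polynomial of degree less than $k$. Thus
$\rho(k)\le C(a_k+k^{-1/2})\le Ca_k$. Theorem~\ref{T2} is proved.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{T3}}]
We first construct a bounded array $W_{ij}$ whose normalized sums have the limit
$\mu$. We then hide $W_{ij}$ in many weak correlations between $X_i$ and $X_j$,
from which the kernel recovers it.

{\it Step 1: the array.} Let $\omega=(\omega_t)_{t\in\mathbb Z}$ be independent
symmetric signs and put $z_{i,M}:=M^{-1/2}(\omega_i+\dots+\omega_{i+M-1})$. Choose
a measurable function $h$ such that $h(\zeta_0)$ has the law $\mu$. Choose
bounded Lipschitz functions $h_0=0,h_1,h_2,\dots$ with
$h_r(\zeta_0)\to h(\zeta_0)$ in probability, and define $h_u$ for real $u\ge0$ by
linear interpolation. Put $g_M:=h_{u_M}$, where $u_1=0$ and $u_M$ increases to
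infinity so slowly, and by such small steps, that
$$
\delta_M:=\|g_{M+1}-g_M\|_\infty+2M^{-1/2}\,{\rm Lip}(g_M)
$$
is at most $1$ and tends to zero. The $L_1$-Wasserstein distance between the laws
of $z_{i,M}$ and $\zeta_0$ is $O(M^{-1/2})$. Hence the law of $g_M(z_{i,M})$
converges to $\mu$.

Put $\chi_i^{(0)}=\chi_i^{(1)}:=0$, and $\chi_i^{(k)}:=g_M(z_{i,M})$ for
$2^M\le k<2^{M+1}$, $M\ge1$. Both $|z_{i,M}-z_{i+1,M}|$ and $|z_{i,M+1}-z_{i,M}|$
are at most $2M^{-1/2}$. Therefore $|\chi_i^{(k)}-\chi_{i+1}^{(k)}|\le1$. Also,
$\chi_i^{(k)}-\chi_i^{(k-1)}$ vanishes unless $k=2^{M+1}$ with $M\ge1$, in which
case its absolute value is at most $\delta_M$. For $i<j$, define
$$
W_{ij}:=\tfrac12\big(\chi_i^{(j-i)}-\chi_{i+1}^{(j-i-1)}\big).
$$
Then $|W_{ij}|\le1$, $W_{i,i+1}=0$, and $W_{ij}$ is a function of
$(\omega_i,\dots,\omega_j)$ whose form depends only on $j-i$. The sum over $i$
telescopes, so
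$$
\frac2n\sum_{1\le i<j\le n}W_{ij}=\frac1n\sum_{k<n}\chi_1^{(k)} .
$$
The right-hand side differs from $\chi_1^{(n)}$ by at most
$n^{-1}\sum_{M:\,2^{M+1}\le n}2^{M+1}\delta_M\to0$. Thus
\begin{equation}\label{W}
\frac2n\sum_{1\le i<j\le n}W_{ij}\tod\mu .
\end{equation}

{\it Step 2: the kernel.} Regard the binary digits of $x\in[0,1]$ as signs. Split
them into vectors $p_l(x),q_l(x)\in\{-1,1\}^{16^l}$, $l\ge1$, and put
$$
s_l(x,y):=8^{-l}\big(\langle p_l(x),q_l(y)\rangle+\langle p_l(y),q_l(x)\rangle\big).
$$
Fix an odd $1$-Lipschitz function $\psi:\mathbb R\to[-1,1]$ with $\psi(s)=s-3$ on
$[2,4]$. Put $f(x,y):=\psi(s_L(x,y))$, where $L$ is the largest $l$ with
$|s_l(x,y)|\ge1$. If there is no largest such $l$, put $f(x,y):=0$.

The kernel is symmetric. Reversing all signs of $y$ changes the sign of $f$, so
$f$ is canonical. Reversing all the vectors $p_l$ in both arguments also changes
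the sign of $f$, while it preserves $e(x)e(y)$ for each Walsh function $e$. This
proves the last assertion of the theorem and shows that $\int f(x,x)\,dx=0$.

{\it Step 3: the sequence.} Choose integers $4\le l_1<l_2<\dots$ with
$2^{2-l_k}\le\varepsilon_k$. Let $w\in[-1,1]$ be a parameter. Put
$W^*_{i,i+1}:=w$, and $W^*_{ij}:=W_{ij}$ for $j>i+1$. For each $i<j$, with
$l=l_{j-i}$, pair every coordinate of $p_l(X_i)$ with the corresponding
coordinate of $q_l(X_j)$. Each sign belongs to at most one pair. Given $\omega$,
let all the pairs and all the unpaired signs be independent, let each sign be
symmetric, and let the two signs of a pair have correlation
$2^{-l}(3+W^*_{ij})$.

This defines a stationary sequence with uniform marginals. Only finitely many
pairs lie within $(X_1,\dots,X_n)$, so this vector has a bounded density.

Let $Y\in L_2(\mathfrak M_{-\infty}^0)$ and $Y'\in L_2(\mathfrak M_k^\infty)$.
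The conditional law of $(X_i)_{i\le0}$ given $\omega$ involves only the
$W^*_{ij}$ with $j\le0$. That of $(X_i)_{i\ge k}$ involves only those with
$i\ge k$. Hence $\E(Y\mid\omega)$ and $\E(Y'\mid\omega)$ are independent. Given
$\omega$, each pair of signs that joins the past to the future has correlation at
most $2^{2-l_k}\le\varepsilon_k$. Applying Theorem~\ref{C} conditionally, we get
\begin{align*}
|{\rm Cov}(Y,Y')|&=|\E\,{\rm Cov}(Y,Y'\mid\omega)|\\
&\le\varepsilon_k\,\E\sqrt{{\rm Var}(Y\mid\omega)\,{\rm Var}(Y'\mid\omega)}
\le\varepsilon_k\sqrt{{\rm Var}\,Y\;{\rm Var}\,Y'} .
\end{align*}
Thus $\rho(k)\le\varepsilon_k$. The same argument gives
$\rho(k)\le2^{2-l_k}\to0$, so the sequence is ergodic.

{\it Step 4: recovery of the array.} Fix $i<j$, put $l=l_{j-i}$, and condition on
$\omega$. Each $s_r(X_i,X_j)$ has variance at most $2\cdot4^{-r}$. Its mean is
$3+W^*_{ij}\in[2,4]$ for $r=l$ and is zero otherwise. By Chebyshev's inequality,
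the event $\{L=l\}$ fails with probability at most
$\sum_{r\ge l}2\cdot4^{-r}=\frac83\,4^{-l}$. On this event,
$|f(X_i,X_j)-W^*_{ij}|\le|s_l(X_i,X_j)-3-W^*_{ij}|$. Since $l\ge4$,
\begin{equation}\label{read}
\E|f(X_i,X_j)-W^*_{ij}|\le\sqrt2\cdot2^{-l}+\tfrac{16}3\,4^{-l}\le2^{1-l}.
\end{equation}

Put $\Delta_{ij}:=f(X_i,X_j)-W_{ij}$. By (\ref{read}),
$\sum_{k\ge2}\E|\Delta_{0k}|\le1/8$, and the laws of these $\Delta_{0k}$ do not
depend on $w$. The mean $\E\Delta_{01}=\E f(X_0,X_1)$ is a polynomial in $w$,
and by (\ref{read}) it differs from $w$ by at most $1/8$. We can therefore choose
$w$ so that $\sum_{k\ge1}\E\Delta_{0k}=0$.

For each fixed $k$, the ergodic theorem for $\{X_i\}$ and for $\omega$ gives
$n^{-1}\sum_{i=1}^{n-k}\Delta_{i,i+k}\to\E\Delta_{0k}$ in $L_1$. The norms of
these averages are bounded by the summable sequence $\E|\Delta_{0k}|$. Hence
$n^{-1}\sum_{1\le i<j\le n}\Delta_{ij}\to0$ in $L_1$, and (\ref{W}) yields
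$U_n\tod\mu$. Finally, $V_n-U_n\to\int f(x,x)\,dx=0$ almost surely.
Theorem~\ref{T3} is proved.
\end{proof}

\begin{proof}[Proof of Theorem\/ {\rm\ref{T4}}]
Put $p:=2-2/m\in[1,2)$ and take the array of Lemma~\ref{L2}. By (\ref{self}) and
inclusion--exclusion, $D_J\in L_p$. Let $\E_A$ be the conditional expectation
given ${\cal F}_A:=\sigma(\eta_B;\,B\subset A)$, and let
$P_K:=\sum_{A\subset K}(-1)^{|K\setminus A|}\E_A$ be the Hoeffding projections.
Since $\E_A\E_B=\E_{A\cap B}$, we have $\E_A=\sum_{K\subset A}P_K$, and
$\E_AP_K=0$ unless $K\subset A$. Put $T_N:=T^*([N])-\E T^*([N])$. Then
\begin{equation}\label{TN}
T_N=\sum_{K\subset[N],\ 1\le|K|\le m}P_KT_N\eqd N^{m/2}(\xi-\E\xi).
\end{equation}
The variable $P_KD_J$ vanishes unless $K\subset J$, and then it depends on $J$
only through $|J|$. For $|K|=r$, there are $\binom{N-r}{s-r}$ such sets
$J\subset[N]$ of size $s$. Therefore
$$
P_KT_N=\sum_{l=0}^{m-r}N^lG_K^{(l)},\qquad |K|=r .
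$$
Here $G_K^{(l)}=P_KG_K^{(l)}\in L_p$ is a symmetric function of
$(\eta_B)_{B\subset K}$ whose form depends only on $r$ and $l$.

{\it The terms with $l\ge(m-r)/2$.} Fix signs $\epsilon_1,\dots,\epsilon_N$. Form
a random set $A\subset[N]$ by including each $i$ independently, with probability
$\theta_+$ or $\theta_-$ according to the sign $\epsilon_i$. Averaging $\E_AT_N$
over $A$ gives $\sum_K\big(\prod_{i\in K}\theta_{\epsilon_i}\big)P_KT_N$. This is
a polynomial in $(\theta_+,\theta_-)$ of degree at most $m$, and its $L_1$-norm
is at most $\|T_N\|_1$ on $[0,1]^2$. By interpolation, its coefficients have
$L_1$-norms at most $CN^{m/2}$. Consequently, for each $r$,
$$
\E\Big|\sum_{|K|=r}\Big(\prod_{i\in K}\epsilon_i\Big)P_KT_N\Big|\le CN^{m/2}.
$$
Average over the signs and apply Khintchine's inequality for Rademacher chaos.
With $Y_{N,K}:=N^{-(m-r)/2}P_KT_N$, we obtain
\begin{equation}\label{sq}
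\E\Big(\tbinom Nr^{-1}\sum_{|K|=r}Y_{N,K}^2\Big)^{1/2}\le C .
\end{equation}
In particular, $\E|Y_{N,K}|\le C$, and so $G_K^{(l)}=0$ for $l>(m-r)/2$. Hence
$Y_{N,K}\to G_K$ in $L_1$, where $G_K:=G_K^{((m-r)/2)}$ if $m-r$ is even and
$G_K:=0$ otherwise. For each $R$, the average of $\min(Y_{N,K}^2,R)$ over $K$
tends to $\E\min(G_K^2,R)$ in probability. By (\ref{sq}), $G_K\in L_2$.

{\it The terms with $l<(m-r)/2$.} Let $\{H_K;\,|K|=r\}$ be identically
distributed variables with $H_K=P_KH_K$. Consider the sum of the $H_K$ over the
sets $K$ whose largest elements form a given, possibly empty, set $B$. Group its
terms by the next largest element $j$. The groups are martingale differences for
the filtration ${\cal F}_{[j]\cup B}$. Applying the von Bahr--Esseen inequality
$r$ times, we get
$$
\Big\|\sum_{K\subset[N]}H_K\Big\|_p\le CN^{r/p}\|H_K\|_p .
$$
For bounded $H_K$, this sum is $O(N^{r/2})$ in $L_2$ by orthogonality. Now
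approximate $G_K^{(l)}$ in $L_p$ by the projections $P_K$ of its truncations.
Since $p<2$, we obtain $\|\sum_KG_K^{(l)}\|_p=o(N^{r/p})$. In the present case
$r\le m-1$ and $l\le(m-r-1)/2$, so
$$
l+\frac rp\le\frac{m-r-1}2+\frac r2+\frac r{2(m-1)}\le\frac m2 .
$$
These terms are thus negligible in (\ref{TN}), and
\begin{equation}\label{main}
\sum_{r=1}^mN^{-r/2}\sum_{K\subset[N],\ |K|=r}G_K\tod\xi-\E\xi .
\end{equation}

{\it Identification of the limit.} We use the method of~\cite{JN}. Encode each
$\eta_B$ by independent signs $\epsilon_{B,t}$, $t\ge1$. Since
$G_{[r]}=P_{[r]}G_{[r]}$, the Walsh expansion of $G_{[r]}$ consists of monomials
$\prod_{(B,t)\in H}\epsilon_{B,t}$ in which the sets $B$ cover $[r]$. Regard $H$
as a hypergraph on $[r]$ with edges $B$ labeled by $t$, and put
$$
S_N(H):=N^{-r/2}\sum_{\pi}\prod_{(B,t)\in H}\epsilon_{\pi(B),t},
$$
where $\pi$ runs over the injections $[r]\to[N]$.

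In a nonzero term of $\E\prod_sS_N(H_s)$, every vertex that is used is used by at
least two factors. Only the terms in which each is used exactly twice survive as
$N\to\infty$. In such a term, each labeled edge also belongs to exactly two
factors. So the connected components of different factors are matched in pairs by
isomorphisms. The limit is therefore the mixed moment of the Wick products
$:\!\prod_c\tau_c\!:$, one for each $H_s$, where $c$ runs over the components of
$H_s$. Here $\{\tau_c\}$ is a centered Gaussian family, and $\E\tau_c\tau_{c'}$
is the number of isomorphisms between $c$ and $c'$.

For connected hypergraphs, the method of moments now gives the joint convergence
$S_N(c)\tod\tau_c$. For a general $H$, the Wick product is a polynomial in the
$\tau_c$ of degree at most $r$. By convergence of the mixed moments, $S_N(H)$
differs from the same polynomial in the $S_N(c)$ by $o(1)$ in $L_2$.

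Replace each $G_{[r]}$ in (\ref{main}) by a finite symmetric part of its Walsh
expansion. By orthogonality, the error is small in $L_2$ uniformly in $N$. The
resulting sums converge jointly in law, together with their second moments, to
polynomials of degree at most $m$ in $\{\tau_c\}$. As the finite parts increase,
these polynomials form a Cauchy sequence in $L_2$, and its limit has the law of
$\xi-\E\xi$. Theorem~\ref{T4} is proved.
\end{proof}

\begin{proof}[Proof of Proposition\/ {\rm\ref{P1}}]
Both constructions use coincidences between neighboring observations, as does
\cite[Proposition~2]{BV}.

1. Let $p=2-2/m$ and $Z_i=(Z_{i,2},\dots,Z_{i,m})$, where all the $Z_{i,r}$ are
independent standard symmetric $p$-stable variables. Put $X_i:=(Z_{i-1},Z_i)$.
For $x_r=(y_r,z_r)$, define
$$
f(x_1,\dots,x_m):=\ind\{z_1=y_2\}\prod_{r=2}^mz_{r,r}.
$$
Almost surely,
$f(X_{i_1},\dots,X_{i_m})=\ind\{i_2=i_1+1\}\prod_{r\ge2}Z_{i_r,r}$. So, for
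$|A|\le k$, the sum $T([n]\setminus A)$ is obtained from the expansion of
$\prod_{r\ge2}\sum_{i\le n}Z_{i,r}$ by omitting at most $C(k,m)n^{m-2}$
monomials. Given the absolute values of all the $Z_{i,r}$, distinct monomials are
orthogonal. Hence, for $0<q<p$, the $q$th absolute moment of the omitted part is
$O(n^{m-2})$. Taking $q$ close to $p$ and noting that $(m-1)/p=m/2$, we see that
this part is $o_P(n^{m/2})$ uniformly in $A$. This proves (AN). It also shows
that $U_n$ converges in law to the product of $m-1$ independent symmetric
$p$-stable variables. The $q$th absolute moment of this product is finite exactly
for $q<p$.

2. Let $Z_i$ be independent and uniform on $(0,1)$, let $h$ be the quantile
function of $\mu$, and put $X_i:=(Z_{i-2},Z_{i-1},Z_i)$. Let $f$ depend only on
its first two arguments $x=(x_1,x_2,x_3)$ and $y=(y_1,y_2,y_3)$, and be equal to
$$
h(x_3)\big(\ind\{y_2=x_3\}-\ind\{y_1=x_3\}\big).
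$$
At the pair $(X_i,X_j)$, this is almost surely
$h(Z_i)(\ind\{j=i+1\}-\ind\{j=i+2\})$. Therefore
$$
U_n=\frac{(n-2)(n-3)}{n^2}\,h(Z_{n-1})\tod\mu .
$$
Proposition~\ref{P1} is proved.
\end{proof}

\end{document}
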